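# Randomly initialized nonlinear models attain near-optimal regret for almost every objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to explore with a neural network in Bayesian optimization is to retrain it around a random initialization, on perturbed labels, and query the maximizer of the fit. For nonlinear models the fit is not a posterior sample, and it can almost entirely miss a mode of the posterior. We prove that the policy is nevertheless nearly optimal. For every model that is smooth in its parameters, every compact domain and every $\eta>0$, an explicit regularization schedule gives regret $O(T^{1/2+\eta})$ almost surely, for Lebesgue-almost every true parameter. The model has fixed size. We assume no linearization, identifiability, anti-concentration or unique optimum. The exponent $1/2$ cannot be lowered, and exceptional parameters can have exponents arbitrarily close to one. The proof rests on a quantitative Sard-type theorem for adaptive experiments: no sampling rule is likely to place the true parameter near a singularity of the model.

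## 1 Introduction

Bayesian optimization (BO) with neural networks needs a source of exploration that avoids posterior inference. A standard choice is *randomize-then-optimize*. One draws an initialization, adds noise to the labels, and minimizes the squared error with a penalty on the distance to the initialization. For Gaussian linear models this produces an exact posterior sample when the scales are matched, so maximizing the fit is Thompson sampling (Lu and Van Roy, 2017; Osband et al., 2018).

Much less is known for nonlinear models. Neural analyses take the width so large that the network is effectively linear (Jia et al., 2022; Sun et al., 2025). The general analysis of Ishfaq et al. (2021) assumes that the perturbed fit is sufficiently often optimistic.

Oliveira (2026) studied models of fixed size, and proved a $\sqrt T\,\mathrm{polylog}\,T$ regret bound on finite domains with a unique optimum. That proof waits for an initialization close enough to the true parameter to resolve the optimality gap, and continuous domains were left open. With $M$ parameters, resolving a gap $\Delta$ in this way takes about $\Delta^{-M}$ draws. When there is no smallest gap, the resulting regret exponent tends to one as $M$ grows.

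This paper shows that, with perturbed labels, this deterioration is confined to a null set of objectives. Let $g(x,\theta)$ be smooth in $\theta\in[-1,1]^M$. With regularization $t^{\eta/M}$ and label-noise variance $1+\log t$, we prove that
$$R_T=O(T^{1/2+\eta})\quad\text{almost surely, for almost every }\theta_\star .$$
This covers networks of any fixed width and depth with smooth activations. It also covers neural classifiers in likelihood-free BO with a fixed threshold.

The argument is geometric. Training projects a random point onto a manifold determined by the model and the queries. Exploration can fail when this manifold bends sharply at the true parameter, or when another sheet hides it. For fixed queries, Sard's theorem suggests that such points are rare. Adaptive queries, however, depend on the true parameter. Our main technical result shows that adaptivity cannot exploit this dependence by more than a subpolynomial factor. It follows from an information inequality, which we prove by averaging estimation errors over many scales.

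## 2 Problem setting and background

### 2.1 Models and observations

Let $\mathcal X$ be a compact metric space and $\Theta=[-1,1]^M$. Any other box reduces to this one by rescaling. The objective is $f=g(\cdot,\theta_\star)$, with $\theta_\star\in\Theta$ unknown.

**Assumption 1 (Model).** The function $g:\mathcal X\times\mathbb R^M\to\mathbb R$ is infinitely differentiable in $\theta$. It and all its $\theta$-derivatives are jointly continuous.

**Assumption 2 (Observations).** There are an open interval $\mathcal I\supset g(\mathcal X\times\Theta)$, a constant $\kappa$, and laws $(\mathsf P_\mu)_{\mu\in\mathcal I}$ such that a query at $x$ returns a fresh draw from $\mathsf P_{f(x)}$. Each $\mathsf P_\mu$ has mean $\mu$ and is sub-Gaussian with variance proxy $\kappa$, and
$$\mathrm{KL}(\mathsf P_\mu\|\mathsf P_{\mu'})\le\kappa(\mu-\mu')^2 .$$

Assumption 2 holds for Gaussian noise, and for Bernoulli labels when $g$ takes values in $(0,1)$.

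### 2.2 Adaptive data collection

A *design* chooses $x_t$ measurably from the past observations and an independent random seed. The rule does not depend on $\theta_\star$. It then observes $y_t=f(x_t)+\epsilon_t$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\theta_\star$ and the history up to $y_t$.

### 2.3 Bayesian optimization

Performance is measured by the cumulative regret
$$R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in\mathcal X}f(x)-f(x_t).$$
Throughout, $|\cdot|$ is the Euclidean norm and *area* means $M$-dimensional Hausdorff measure. Positive constants $c,C$ may change between lines. They never depend on $t$, $T$ or the design.

## 3 Geometric view of nonlinear models

On a polynomially small cube of parameters, a smooth model agrees with a polynomial of bounded degree to far below the noise level. We therefore begin with polynomial models. All proofs are in Appendix B.

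**Polynomial experiments.** Let $m:\mathbb R^M\to\mathbb R^D$ list the monomials of degrees $1$ to $d$. In a *polynomial experiment*, $u_\star$ is uniform on $\Theta$ and
$$y_t\sim\mathsf P_{c_t+\langle w_t,m(u_\star)\rangle},\qquad t\le T .$$
Here $c_t\in\mathbb R$ and $w_t\in\mathbb R^D$ are chosen adaptively, $|w_t|\le1$, and the mean lies in $\mathcal I$ for every value of $u_\star$. Put $V_t=I+\sum_{i\le t}w_iw_i^{\mathsf T}$. Constants in this section depend only on $M,d,\kappa$.

**The model manifold.** For $V\succ0$, let
$$\Phi_V=V^{1/2}m,\qquad S_V=\Phi_V(\mathbb R^M).$$
Since $m$ includes the linear monomials, $S_V$ is a smooth $M$-dimensional submanifold and a closed subset of $\mathbb R^D$. Let $P_p$ be the orthogonal projection onto its tangent space at $p$. Its area element at time $t$ is
$$J_t(u)=\det\big(\nabla m(u)^{\mathsf T}V_t\nabla m(u)\big)^{1/2},$$
where $\nabla m$ is the $D\times M$ Jacobian. For standard Gaussian noise, the matrix inside the determinant is a regularized Fisher information.

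**Example.** Suppose every query has mean $\theta^3-s^2\theta$ and Gaussian noise, where $s$ is small and $\theta_\star=0$. As data accumulate, the posterior under a uniform prior puts mass $1/2$ near zero. A regularized fit instead approaches the root in $\{-s,0,s\}$ nearest to its initialization, so it finds the true root with probability $O(s)$. Two outer sheets hide the middle one. We must show that an adaptive design cannot build such a configuration around a typical parameter.

**Adaptive designs avoid singularities.** The first step bounds everything the data reveal by the local area element.

**Theorem 3.1 (Information inequality).** In every polynomial experiment with $T$ large enough,
$$I(u_\star;\mathrm{data})\le\mathbb E\log J_T(u_\star)+C\sqrt{\log T}\,\log\log T .$$

The coefficient one in front of $\mathbb E\log J_T$ is essential. It implies that the posterior typically has density at most $T^{o(1)}$ with respect to area.

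**Corollary 3.2.** Fix $\varepsilon\in(0,1)$ and let $K=T^\varepsilon$. Let $Z\subset S_{V_T}$ depend measurably on the data and have area at most $K^{-2}$ in every unit ball. For $T\ge T_0(M,d,\kappa,\varepsilon)$,
$$\mathbb P\big(\Phi_{V_T}(u_\star)\in Z\big)\le(\log T)^{-1/3}.$$

Applied at several stopping times, this rules out both sharp bends and nearby sheets.

**Theorem 3.3.** Fix $\varepsilon\in(0,1)$ and a Borel function $F:\Theta\to\mathbb R$, and let $K=T^\varepsilon$. For $T\ge T_0(M,d,\kappa,\varepsilon)$, the following holds with probability at least $1-C\varepsilon^{-1}(\log T)^{-1/3}$. For every $t\le T$ there are a matrix $V$, with $I\preceq V\preceq V_t\preceq2KV$, and a Borel set $B\subset\Theta$ such that:

(a) $\Phi_V(B)$ has area at least $K^{-D-3}$.

(b) Every $u\in B$ satisfies $F(u)\ge F(u_\star)$ and $|\Phi_V(u)-\Phi_V(u_\star)|\le\sqrt D/K$.

(c) For all $p\in\Phi_V(B)$ and $q\in S_V$,
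$$|(I-P_p)(q-p)|\le K^4|q-p|^2 .$$

Condition (c) is the pointwise form of a lower bound on the reach (Federer, 1959). It makes $p$ the unique nearest point of $S_V$ to every small normal displacement of $p$.

## 4 On the cumulative regret of randomize-then-optimize

### 4.1 Randomized policies

Let $\Pi_0$ be a distribution on $\Theta$ whose density is bounded above and away from zero. Fix $a\in(0,1)$ and set
$$\lambda_t=t^a,\qquad\tau_t^2=1+\log t .$$
After round $t\ge1$, draw $\theta_{t,0}\sim\Pi_0$ and $\xi_t\sim\mathcal N(0,\tau_t^2I_t)$, independently of each other and of the past. Compute
$$\theta_t\in\operatorname*{argmin}_{\theta\in\Theta}L_t(\theta),\qquad L_t(\theta)=\lambda_t|\theta-\theta_{t,0}|^2+\sum_{i=1}^t\big(g(x_i,\theta)-y_i-\xi_{t,i}\big)^2, \tag{1}$$
and query
$$x_{t+1}\in\operatorname*{argmax}_{x\in\mathcal X}g(x,\theta_t). \tag{2}$$
We start from $\theta_0\sim\Pi_0$ and break ties by any measurable rule. Apart from the label noise and the schedule, this is the policy of Oliveira (2026) with squared loss and the linear parameter kernel.

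### 4.2 Generalization error bounds

As in Oliveira (2026), we bound prediction errors with a kernel induced by a function space over the parameters. The policy never uses this kernel. For a feature map $\varphi:\mathcal X\to\ell^2$, let
$$H_t=I+\sum_{i\le t}\varphi(x_i)\otimes\varphi(x_i),\qquad\sigma_t(x)=\|\varphi(x)\|_{H_t^{-1}},\qquad\gamma_T=\sup_{x_1,\dots,x_T}\log\det H_T .$$

**Lemma 4.1.** Under Assumptions 1 and 2, there is a feature map with $|\varphi|\le1$ and $\gamma_T\le T^{o(1)}$ such that the following holds for every $\theta_\star$ and every design. For large $t$, there is an event $\mathcal E_t$ of probability at least $1-t^{-M-4}$ on which $|(\epsilon_1,\dots,\epsilon_t)|+|\xi_t|\le t$ and
$$\lambda_t|\theta_t-\theta_{t,0}|^2+\frac12\sum_{i\le t}\big(g(x_i,\theta_t)-f(x_i)\big)^2\le\lambda_t|\theta_\star-\theta_{t,0}|^2+C\log^2t, \tag{3}$$
$$|g(x,\theta_t)-f(x)|\le C\sqrt{\lambda_t}\,\sigma_t(x)\quad\text{for all }x\in\mathcal X. \tag{4}$$
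Almost surely, for all large $t$, the event $\mathcal E_t$ occurs and $\mathbb P_t(\mathcal E_t^c)\le t^{-M-2}$.

### 4.3 Approximate Thompson sampling

The remaining ingredient is optimism. It holds whatever design collected the data.

**Theorem 4.2 (Optimism).** Suppose Assumptions 1 and 2 hold. Fix any design and any Lipschitz function $F:\Theta\to\mathbb R$. For almost every $\theta_\star$, almost surely, the estimator (1) satisfies
$$\mathbb P_t\big(F(\theta_t)\ge F(\theta_\star)-1/t\big)\ge\lambda_t^{-M/2}\,t^{-o(1)} .$$

The factor $\lambda_t^{-M/2}$ is the cost of initializing within $\lambda_t^{-1/2}$ of $\theta_\star$. Going from that accuracy down to $1/t$ costs only a subpolynomial factor. Taking $F(\theta)=\max_xg(x,\theta)$ gives the main result.

**Theorem 4.3 (Regret).** Suppose Assumptions 1 and 2 hold. For Lebesgue-almost every $\theta_\star\in\Theta$, the policy (1)–(2) satisfies, almost surely,
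$$R_T\le T^{\frac12+\frac{a(M+2)}4+o(1)} .$$
In particular, for any $\eta\in(0,1)$, the choice $a=\eta/M$ gives $R_T=O(T^{1/2+\eta})$.

The conclusion therefore holds with probability one when $\theta_\star$ is drawn from any prior with a density. That prior need not be known or equal to $\Pi_0$.

### 4.4 General acquisition functions

Likelihood-free BO fits an acquisition function directly to utility labels (Tiao et al., 2021; Song et al., 2022). Suppose a continuous objective $h$ is observed with independent, identically distributed additive noise that has a positive continuous density. Let $y_t$ indicate whether the observation exceeds a fixed threshold.

The label mean $f(x)$ is the probability of improvement. It is an increasing function of $h(x)$, with derivative bounded away from zero on the range of $h$. Regret in $h$ is therefore at most a constant times regret in $f$, as observed by Oliveira et al. (2022). If $f=g(\cdot,\theta_\star)$ for a smooth classifier with values in $(0,1)$, both assumptions hold. Theorem 4.3 then gives regret $O(T^{1/2+\eta})$ in the original objective, for almost every $\theta_\star$.

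## 5 Sharpness of the guarantees

Neither the exponent $1/2$ nor the words "almost every" can be improved, even for polynomial models with standard Gaussian noise.

**Proposition 5.1.**

(i) Let $\mathcal X=\Theta=[-1,1]$ and $g(x,\theta)=-(x-\theta)^2$. For every design and almost every $\theta_\star$, almost surely,
$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}\ge\frac12 .$$

(ii) Let $g(x,\theta)=-x^4-|\theta|^2(|\theta|^2-x)^2$ and $\theta_\star=0$. For every $M$, $a$ and $\Pi_0$, there is a compact $\mathcal X\subset[0,1]$ on which the policy (1)–(2) satisfies, almost surely,
$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}\ge1-\frac{32}M .$$

In (ii), a sphere of models that fit the data hides the true parameter, at infinitely many scales. For large $M$ and small $a$, this one model has a regret exponent near one at $\theta_\star=0$ and at most about one half almost everywhere.

## 6 Related work

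The closest work is Oliveira (2026), from which we take the fixed-size setting, the use of favorable initializations, and the model-induced kernel. Its regret theorem holds for every realizable objective with a unique optimum and needs no label noise, but requires a finite domain. Oliveira et al. (2022) analyze likelihood-free BO with kernel classifiers and an explicit confidence bonus.

Randomize-then-optimize originates in inverse problems (Oliver et al., 1996; Bardsley et al., 2014). Related policies have $\sqrt T$-type regret in generalized linear models (Kveton et al., 2020; Janz et al., 2024) and in very wide networks (Jia et al., 2022; Dai et al., 2022). For example, the neural ensemble bound of Sun et al. (2025) requires width at least of order $T^{13}$ at constant regularization. Ishfaq et al. (2021) allow general classes under an anti-concentration assumption, which they verify for linear models. Theorem 4.2 supplies the optimism for which that assumption is made.

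Other algorithms attain comparable rates for nonlinear classes. They use exact posterior sampling or optimization over confidence sets (Russo and Van Roy, 2013), or forced exploration under growth conditions on the population loss (Liu and Wang, 2023). Our result concerns a single perturbed fit per round.

Theorem 3.1 is a one-sided counterpart, for adaptive and possibly singular experiments, of the asymptotics of Clarke and Barron (1990). Averaging over scales is inspired by local entropy averages (Hochman and Shmerkin, 2012) and MMSE dimension (Wu and Verdú, 2011). Quantitative Sard theorems for fixed maps are developed in Yomdin and Comte (2004). The passage from optimism to regret follows Agrawal and Goyal (2013).

## 7 Discussion and limitations

For almost every objective, nonlinearity costs randomized training an arbitrarily small amount in the regret exponent. The obstructions to exploration exist, but adaptive experiments rarely create them at the true parameter. Theorems 3.3 and 4.2 hold for any design, so they also apply to data gathered by other methods.

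The guarantee is asymptotic. Its constants depend on the model and on $\theta_\star$, and we obtain no useful bound on them in terms of $M$ or $\eta$. Like Oliveira (2026), we assume realizability and global minimization of the training loss. The proof needs label noise and a polynomially growing regularization, although the power may be arbitrarily small. It does not cover ReLU activations, cross-entropy training, or thresholds that relabel past observations.

## A Auxiliary results

The first three lemmas are known.

**Lemma A.1 (Abbasi-Yadkori et al., 2011).** Let $w_t\in\mathbb R^D$ be predictable with $|w_t|\le1$, and let $\epsilon_t$ be conditionally centered and sub-Gaussian with variance proxy $\kappa$. For $\alpha>0$, with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i\le t}\epsilon_iw_i\Big\|^2_{(\alpha I+\sum_{i\le t}w_iw_i^{\mathsf T})^{-1}}\le\kappa\big(D\log(1+t/\alpha)+2\log(1/\delta)\big).$$
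Moreover, $\sum_{t\le T}\|w_t\|^2_{V_{t-1}^{-1}}\le2\log\det V_T$ holds deterministically, also for vectors in a Hilbert space.

**Lemma A.2 (Guo et al., 2005).** Let $p$ be a bounded random vector and $Y_b=\sqrt b\,p+N$, with $N$ an independent standard Gaussian vector. Then
$$I(p;Y_s)=\frac12\int_0^s\mathbb E\big|p-\mathbb E[p\mid Y_b]\big|^2\,db .$$

A family of sets $A_z\subset\mathbb R^D$ is *semialgebraic* if $\{(z,p):p\in A_z\}$ is. Such families are preserved by Boolean operations, projections, closures and differentiation. The relative boundary of a semialgebraic subset of a semialgebraic $M$-manifold has dimension less than $M$ (Bochnak et al., 1998).

**Lemma A.3.** For every semialgebraic family $(A_z)$ there is a constant $C$, independent of $z$, with the following properties.

(i) (Kurdyka and Parusiński, 2006.) There are at most $C$ semialgebraic families $(A_z^i)$ that partition $A_z$ for each $z$. Any $p,q\in A_z^i$ are joined within $A^i_z$ by a piecewise smooth path of length at most $C|p-q|$.

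(ii) (Yomdin and Comte, 2004, Ch. 5.) If $\dim A_z\le n$, its intersection with any ball of radius $R$ has $n$-dimensional Hausdorff measure at most $CR^n$. For $\rho\le R$, this intersection is covered by $C(R/\rho)^n$ balls of radius $\rho$.

We apply these facts to the family $(S_V)_{V\succ0}$. All constants below are independent of $V$.

**Lemma A.4 (Flat pieces).** For $\delta\in(0,1/2]$, $S_V$ has a partition into at most $\delta^{-C}$ pieces. Each piece has a rank-$M$ orthogonal projection $Q$ such that, for all $p,q$ in the piece,
$$\|P_p-Q\|\le\delta,\qquad|(I-Q)(p-q)|\le\delta|p-q| .$$
For fixed $\delta$, the pieces form semialgebraic families in $V$, and their projections $Q$ do not depend on $V$.

*Proof.* The sets $\{p\in S_V:P_p\in\mathsf R\}$, indexed by $V$ and by half-open boxes $\mathsf R$ of matrices, form a single semialgebraic family. Let $C_1\ge1$ be its constant in Lemma A.3.

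Cover the rank-$M$ orthogonal projections by at most $\delta^{-C}$ disjoint boxes of operator-norm diameter at most $\delta/C_1$. Choose a projection $Q$ in each box, and split the corresponding subset of $S_V$ by Lemma A.3(i). The velocity $\dot\pi$ of a path in a piece is tangent to $S_V$, so $|(I-Q)\dot\pi|\le(\delta/C_1)|\dot\pi|$. Integrating along a path of length at most $C_1|p-q|$ proves the claim. ∎

**Lemma A.5 (Local graphs).** For $\rho\in(0,1]$, there is a semialgebraic family of sets $Z_{V,\rho}\subset S_V$, of area at most $C\rho$ in every unit ball, with the following property. Let $p\in S_V\setminus Z_{V,\rho}$, and let $N(p)$ be the connected component of $\{q\in S_V:|q-p|<\rho\}$ containing $p$. For every $q\in N(p)$ with $|q-p|<\rho/2$:

(i) a path in $S_V$ joins $p$ to $q$ and stays within $2|q-p|$ of $p$;

(ii) $|(I-P_p)(q-p)|\le C|q-p|^2/\rho$.

*Proof.* Use Lemma A.4 with $\delta=1/10$. On the relative interior of a piece, $Q$ is injective and a local diffeomorphism. This interior is therefore the graph of a smooth $\frac19$-Lipschitz function $h$ over an open subset of the range of $Q$. Fix orthonormal coordinates adapted to $Q$.

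Let $\Sigma$ be the union of the boundaries, relative to $S_V$, of all pieces and of all the subsets of their interiors defined by one inequality $\pm\partial_i\partial_jh_l>1/\rho$. These sets $\Sigma$ form a semialgebraic family, with $\dim\Sigma\le M-1$. Let $Z_{V,\rho}$ be the set of points of $S_V$ within distance $\rho$ of $\Sigma$. By Lemma A.3(ii), its intersection with a unit ball is covered by $C\rho^{1-M}$ balls of radius $3\rho$. Each contains area at most $C\rho^M$, which gives the area bound.

If $p\notin Z_{V,\rho}$, the connected set $N(p)$ misses $\Sigma$, so it lies in the interior of one piece. Let $\mathsf D$ be the open disc of radius $\rho/2$ about $Qp$ in the range of $Q$. The set $Q(N(p))\cap\mathsf D$ is open. It is also closed in $\mathsf D$, because $S_V$ is closed and points of $N(p)$ above $\mathsf D$ lie within $0.6\rho$ of $p$. Hence $N(p)$ contains a graph over all of $\mathsf D$. Lifting the segment from $Qp$ to $Qq$ proves (i).

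Each inequality $\pm\partial_i\partial_jh_l>1/\rho$ holds everywhere or nowhere on $N(p)$. If it held everywhere, $\partial_jh_l$ would vary by more than $1/2$ along a diameter of $\mathsf D$, contradicting $|\partial_jh_l|\le1/9$. Thus all second derivatives are bounded by $1/\rho$ on $\mathsf D$, and Taylor's theorem gives (ii). ∎

**Lemma A.6 (Averaging over scales).** Let $p$ be any bounded random point of $S_V$, and let $Y_b$ be as in Lemma A.2. For $v\in\mathbb R^D$, put $e_b(v)=\mathbb E\operatorname{Var}(\langle v,p\rangle\mid Y_b)$. For $L\ge2$,
$$\frac1L\int_{e^L}^{e^{2L}}b\,e_b(v)\,\frac{db}b\le\mathbb E|P_pv|^2+C|v|^2\frac{\log L}L .$$

*Proof.* Apply Lemma A.4 with $\delta=1/L$, and let $\ell$ index the piece containing $p$. With $\Delta_b=\mathbb E[p\mid Y_b,\ell]-\mathbb E[p\mid Y_b]$,
$$e_b(v)=\mathbb E\operatorname{Var}(\langle v,p\rangle\mid Y_b,\ell)+\mathbb E\langle v,\Delta_b\rangle^2. \tag{5}$$
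The quantity $\mathbb E|\Delta_b|^2$ is the reduction in mean squared error obtained by revealing $\ell$. Lemma A.2, with and without conditioning on $\ell$, therefore gives, for every $s$,
$$\int_0^s\mathbb E|\Delta_b|^2db=2I(p;Y_s)-2I(p;Y_s\mid\ell)=2I(\ell;Y_s)\le C\log L. \tag{6}$$

Now condition on $\ell$, and let $Q$ be the projection of that piece. The estimator $Y_b/\sqrt b$ shows that the minimum mean squared errors for $\langle Qv,p\rangle$ and for $p$ are at most $|Qv|^2/b$ and $D/b$.

Let $p'$ be an independent copy of $p$ given $(Y_b,\ell)$. The minimum mean squared error for $\langle(I-Q)v,p\rangle$ is
$$\tfrac12\mathbb E\big[\langle v,(I-Q)(p-p')\rangle^2\mid\ell\big]\le\tfrac12\delta^2|v|^2\,\mathbb E\big[|p-p'|^2\mid\ell\big]\le\delta^2|v|^2D/b .$$
By the triangle inequality in $L^2$, the first term of (5), multiplied by $b$, is at most
$$\mathbb E\big(|Qv|+\delta\sqrt D|v|\big)^2\le\mathbb E|P_pv|^2+C\delta|v|^2 .$$
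Combining this with (6) finishes the proof. ∎

## B Proofs of main results

### B.1 Proof of Theorem 3.1

Let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_t$. For $b>0$, introduce auxiliary observations that the design never sees:
$$z_0=\sqrt b\,m(u_\star)+N_0,\qquad z_t=\sqrt b\,\langle w_t,m(u_\star)\rangle+N_t .$$
Their noises are independent standard Gaussians. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $z_0,\dots,z_t$. Each monomial is bounded by one on $\Theta$, so $I(u_\star;\mathcal G_0)\le\frac D2\log(1+b)$.

Mutual information is at most the expected divergence from any reference law. Given $\mathcal G_{t-1}$, take as reference the law of $(y_t,z_t)$ with $\langle w_t,m(u_\star)\rangle$ replaced by its conditional mean. Assumption 2 and the chain rule give
$$I(u_\star;\mathcal F_T)\le I(u_\star;\mathcal G_T)\le\frac D2\log(1+b)+\Big(\frac b2+\kappa\Big)\sum_{t\le T}\mathbb E\operatorname{Var}\big(\langle w_t,m(u_\star)\rangle\mid\mathcal G_{t-1}\big). \tag{7}$$

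Put $v_t=V_{t-1}^{-1/2}w_t$ and $p_t=\Phi_{V_{t-1}}(u_\star)$, so that $\langle w_t,m(u_\star)\rangle=\langle v_t,p_t\rangle$. Given $\mathcal F_{t-1}$, the variables $z_0,\dots,z_{t-1}$ are Gaussian linear observations of $m(u_\star)$ with precision $bV_{t-1}$. They have a sufficient statistic of the form $\sqrt b\,p_t+N$. Lemma A.6 therefore applies under the posterior given $\mathcal F_{t-1}$, which does not depend on $b$.

Average (7) over $\log b\in[L,2L]$. Since $\kappa/b\le\kappa e^{-L}$, we obtain
$$I(u_\star;\mathcal F_T)\le CL+\frac12\mathbb E\sum_{t\le T}|P_{p_t}v_t|^2+C\frac{\log L}L\,\mathbb E\sum_{t\le T}|v_t|^2, \tag{8}$$
where $P_{p_t}$ refers to $S_{V_{t-1}}$.

By the matrix determinant lemma, $J_t(u_\star)^2/J_{t-1}(u_\star)^2=1+|P_{p_t}v_t|^2$. Using $s\le\log(1+s)+s^2/2$ and $J_0\ge1$,
$$\frac12\sum_{t\le T}|P_{p_t}v_t|^2\le\log J_T(u_\star)+\frac14\sum_{t\le T}|v_t|^4 .$$
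The Cauchy–Schwarz inequality and the Sherman–Morrison formula give
$$|v_t|^4\le w_t^{\mathsf T}V_{t-1}^{-2}w_t\le2\big(\operatorname{tr}V_{t-1}^{-1}-\operatorname{tr}V_t^{-1}\big),$$
so $\sum_t|v_t|^4\le2D$. Lemma A.1 gives $\sum_t|v_t|^2\le2D\log(1+T)$. Taking $L=\sqrt{\log T}$ in (8) proves the theorem. ∎

### B.2 Proof of Corollary 3.2

Let $\mu_T$ be the posterior density of $u_\star$, and let $W=\mu_T(u_\star)/J_T(u_\star)$. Since $I(u_\star;\mathcal F_T)=\mathbb E\log(2^M\mu_T(u_\star))$, Theorem 3.1 gives
$$\mathbb E\log W\le C\sqrt{\log T}\log\log T .$$

We next bound the negative part of $\log W$. Let $\mathsf U$ be the ball of radius $\log T$ about $V_T^{-1/2}\sum_tw_t(y_t-c_t)$. By Lemma A.1, it contains $\Phi_{V_T}(u_\star)$ with probability at least $1-1/T$, for large $T$. Lemma A.3(ii) bounds the area of $S_{V_T}\cap\mathsf U$ by $C\log^MT$. Also, $\int_\Theta J_T\le CT^{M/2}$.

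Integrating $\mu_T$ over $\{\mu_T\le e^{-s}J_T\}$ now gives
$$\mathbb P(W\le e^{-s})\le\min\big\{1,\ Ce^{-s}\log^MT+1/T,\ Ce^{-s}T^{M/2}\big\}.$$
Integration over $s\ge0$ yields $\mathbb E(\log W)_-\le C\log\log T$. By Markov's inequality,
$$\mathbb P(W>K)\le\frac{C\log\log T}{\varepsilon\sqrt{\log T}} .$$

Finally, $\mathsf U$ is covered by $C\log^DT$ unit balls. The area formula gives
$$\mathbb P\big(\Phi_{V_T}(u_\star)\in Z\cap\mathsf U,\ W\le K\big)\le K\,\mathbb E\operatorname{area}(Z\cap\mathsf U)\le CK^{-1}\log^DT .$$
These two probabilities and $1/T$ sum to at most $(\log T)^{-1/3}$ for large $T$. ∎

### B.3 Proof of Theorem 3.3

Let $t_0=0$. Let $t_{j+1}$ be the first time at which $\det V_t\ge K\det V_{t_j}$, or $T$ if there is none. One observation at most doubles the determinant. Hence
$$V_{t_j}\preceq V_t\preceq2KV_{t_j}\qquad(t_j\le t\le t_{j+1}). \tag{9}$$
Since $\det V_T\le T^{2D}$, only indices $j\le2D/\varepsilon+1$ are needed.

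Write $\Phi_j=\Phi_{V_{t_j}}$, set $\rho=K^{-3}$, and define
$$G_j=\big\{u\in\Theta:\Phi_i(u)\notin Z_{V_{t_i},\rho}\text{ for all }i\le j\big\}.$$
For $u\in G_j$, let $N_j(u)$ be the component $N(\Phi_j(u))$ from Lemma A.5.

**There are no nearby sheets.** We claim that, for $u\in G_j$ and $u'\in\mathbb R^M$,
$$|\Phi_j(u')-\Phi_j(u)|<K^{-4}\quad\Longrightarrow\quad\Phi_j(u')\in N_j(u). \tag{10}$$
For $j=0$, we have $\Phi_0=m$ and $|u'-u|<K^{-4}$. The image of the segment from $u$ to $u'$ stays within $CK^{-4}<\rho$ of $m(u)$, which proves the claim.

Suppose (10) holds for $j$, and let $u\in G_{j+1}$ and $u'$ satisfy its premise for $j+1$. Distances increase with time, so the premise also holds for $j$. By induction and Lemma A.5(i), a path joins $\Phi_j(u)$ to $\Phi_j(u')$ and stays within $2K^{-4}$ of $\Phi_j(u)$. By (9), its image under $\Phi_{j+1}\circ\Phi_j^{-1}$ stays within $2\sqrt{2K}\,K^{-4}<\rho$ of $\Phi_{j+1}(u)$. This proves (10).

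It follows that (c) holds at every point of $\Phi_j(G_j)$. If $|q-p|<K^{-4}$, use (10), Lemma A.5(ii) and $C/\rho\le K^4$. Otherwise, use $|q-p|\le K^4|q-p|^2$.

**There are enough optimistic points.** Tile $\mathbb R^D$ by half-open cubes of side $1/K$. For $u\in G_j$, let
$$B_j(u)=\big\{u'\in G_j:\ F(u')\ge F(u),\ \Phi_j(u')\text{ lies in the tile of }\Phi_j(u)\big\}.$$
Call $u$ *deficient* if $\Phi_j(B_j(u))$ has area less than $K^{-D-3}$.

Within one tile, the sets $B_j(u)$ are nested according to $F(u)$, and $u\in B_j(u)$. The deficient points are thus contained in the union of an increasing sequence of sets, each with image of area less than $K^{-D-3}$. Their image has area at most $K^{-D-3}$ per tile, and hence at most $CK^{-3}$ in each unit ball.

Let $Z$ be the union of this image with $Z_{V_{t_j},\rho}$. It is determined by the data at time $t_j$, and has area at most $CK^{-3}\le K^{-2}$ in each unit ball. Apply Corollary 3.2 to the experiment stopped at $t_j$, in which $w_t=0$ and $c_t$ is a fixed point of $\mathcal I$ afterwards.

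A union bound shows that, with the stated probability, $u_\star$ belongs to every $G_j$ and is never deficient. For $t_j\le t\le t_{j+1}$, take $V=V_{t_j}$ and $B=B_j(u_\star)$. ∎

### B.4 Proof of Lemma 4.1

Write $e_\theta=(g(x_i,\theta)-f(x_i))_{i\le t}$ and $n=(\epsilon_i+\xi_{t,i})_{i\le t}$. For fixed $\theta$ and $s$, successive conditioning gives
$$\mathbb E\exp\big(s\langle e_\theta,n\rangle-\tfrac12s^2(\kappa+\tau_t^2)|e_\theta|^2\big)\le1 .$$
Choose $s=1/(2\kappa+2\tau_t^2)$, and take a union bound over a $t^{-2}$-net of $\Theta$ with $O(t^{2M})$ points. With probability $1-O(t^{-M-5})$, every point of the net satisfies
$$2\langle e_\theta,n\rangle\le\tfrac12|e_\theta|^2+C\log^2t .$$
The bound $|\epsilon|+|\xi_t|\le t$ fails with superpolynomially small probability. When it holds, the displayed inequality extends to all of $\Theta$, because $g$ is bounded and Lipschitz in $\theta$. Expanding $L_t(\theta_t)\le L_t(\theta_\star)$ proves (3).

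To construct $\varphi$, multiply $g(x,\cdot)$ by a smooth cutoff that equals one on $\Theta$ and is supported in $(-2,2)^M$. Expand the product in the real trigonometric basis $(\psi_j)_{j\ge1}$, ordered by frequency. By Assumption 1, the coefficients satisfy $\sup_x|\hat g_j(x)|=O(j^{-s})$ for every $s$. Set $\varphi_j(x)=j\hat g_j(x)/C_0$, with $C_0$ chosen so that $|\varphi|\le1$. Hadamard's inequality gives
$$\gamma_T\le\sum_j\log\big(1+T\sup_x\varphi_j(x)^2\big)\le T^{o(1)}.$$

On $\Theta$, $g(x,\theta)$ is the inner product of $\varphi(x)$ with $(C_0\psi_j(\theta)/j)_j$, whose norm is bounded. The Cauchy–Schwarz inequality therefore gives
$$|g(x,\theta)-f(x)|^2\le(C+|e_\theta|^2)\,\sigma_t^2(x).$$
By (3), $|e_{\theta_t}|^2\le C\lambda_t$, which proves (4). The last assertion follows from Markov's inequality and the Borel–Cantelli lemma. ∎

### B.5 Proof of Theorem 4.2

By Fubini's theorem, we may draw $\theta_\star$ uniformly from $\Theta$. Put $d=\lceil24/a\rceil$ and let $D$ be the corresponding number of monomials. Fix $0<\varepsilon\le1/(7D+4)$, so that $\varepsilon\le a/4$. Let $T$ be large, put $K=T^\varepsilon$, and consider rounds $t\in[T/K,T]$.

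**Step 1: reduction to a polynomial experiment.** Let $r=1/\lfloor T^{a/2}/K\rfloor$ and $\Lambda=\lambda_tr^2$. Then
$$r\le2T^{-a/4},\qquad K\le\Lambda\le4K^2 .$$
Partition $\Theta$ into cubes of side $2r$, and condition on the cube containing $\theta_\star$. If its center is $\bar\theta$, write $\theta(u)=\bar\theta+ru$. Then $\theta_\star=\theta(u_\star)$ with $u_\star$ uniform on $\Theta$. Except with probability $O(r)$, the cube does not touch the boundary, so $\theta(3\Theta)\subset\Theta$. Assume this from now on.

Taylor's theorem gives vectors $w(x)$, with $|w(x)|\le Cr\le1$, such that
$$\big|g(x,\theta(u))-g(x,\bar\theta)-\langle w(x),m(u)\rangle\big|\le Cr^{d+1}\le T^{-5}\qquad(u\in2\Theta). \tag{11}$$
Run the same design in the polynomial experiment with $c_i=g(x_i,\bar\theta)$ and $w_i=w(x_i)$. Its means lie in $\mathcal I$ for large $T$. The two joint laws of parameter and data have KL divergence at most $\kappa T^{-9}$. By Pinsker's inequality, Theorem 3.3, applied to $F\circ\theta$, transfers to the actual experiment.

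Also apply Lemma A.1 to the actual noise, with $\alpha=T^{-10}$ and $\delta=1/T$. Let $\mathcal A_T$ be the event that the cube is interior and both conclusions hold. Then
$$\mathbb P(\mathcal A_T^c)\le C\varepsilon^{-1}(\log T)^{-1/3}. \tag{12}$$
Fix an outcome in $\mathcal A_T$, a round $t\in[T/K,T]$, and the pair $V,B$ from Theorem 3.3. In Steps 2–4, probabilities refer only to a fresh draw of $(\theta_{t,0},\xi_t)$.

**Step 2: training as a nearest-point problem.** Let $X$ have rows $w_1^{\mathsf T},\dots,w_t^{\mathsf T}$. Let $Q$ project onto the span of its left singular vectors with singular value at least $T^{-5}$. On $\mathcal A_T$,
$$|Q\epsilon|^2\le2\|X^{\mathsf T}\epsilon\|^2_{(T^{-10}I+X^{\mathsf T}X)^{-1}}\le C\log T. \tag{13}$$

The space $E=\mathbb R^M\times\operatorname{range}Q$ has dimension at most $M+D$. With $z=(y_i+\xi_{t,i}-c_i)_{i\le t}$, define points of $E$ by
$$\Psi(u)=\big(\sqrt\Lambda\,u,\ QXm(u)\big),\qquad\zeta=\big(\sqrt{\lambda_t}(\theta_{t,0}-\bar\theta),\ Qz\big).$$
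By (11) and $\|X-QX\|\le T^{-5}$, the vector $(g(x_i,\theta(u))-c_i)_i$ is within $T^{-4}$ of $QXm(u)$. On $\mathcal E_t$, the residual vector in (1) has norm at most $2T$. Thus, on $\mathcal E_t$,
$$L_t(\theta(u))=|\Psi(u)-\zeta|^2+|(I-Q)z|^2+O(T^{-3}),\qquad\text{uniformly in }u\in2\Theta. \tag{14}$$

We have $V\preceq V_t\preceq2I+X^{\mathsf T}QX$. Since $m$ is Lipschitz on $2\Theta$ and $\Lambda\ge K$, it follows that
$$|\Phi_V(u')-\Phi_V(u)|\le|\Psi(u')-\Psi(u)|\qquad(u,u'\in2\Theta). \tag{15}$$
Conversely, $\Psi=Am$ for a linear map $A$ with $A^{\mathsf T}A\preceq\Lambda V_t\preceq8K^3V$. So $\Psi$ is the image of $\Phi_V$ under a linear map of norm at most $K^2$.

Combining this with (15) and condition (c), we obtain
$$\operatorname{dist}\big(\Psi(u')-\Psi(u),\ \operatorname{range}\nabla\Psi(u)\big)\le K^6|\Psi(u')-\Psi(u)|^2\qquad(u\in B,\ u'\in2\Theta). \tag{16}$$

**Step 3: a tube of favorable perturbations.** Define
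$$\mathcal T=\big\{\Psi(u)+\nu:\ u\in B,\ \nu\in E,\ \nu\perp\operatorname{range}\nabla\Psi(u),\ |\nu|\le K^{-6}/4\big\}.$$
For such $u,\nu$ and every $u'\in2\Theta$, (16) gives
$$|\Psi(u')-\Psi(u)-\nu|^2\ge|\nu|^2+\tfrac12|\Psi(u')-\Psi(u)|^2. \tag{17}$$
In particular, $(u,\nu)\mapsto\Psi(u)+\nu$ is injective.

Letting $u'\to u$ in (16) shows that the shape operator $\mathrm{II}_\nu$ of the manifold at $\Psi(u)$ has norm at most $2K^6|\nu|\le1/2$. The normal map therefore has Jacobian $\det(I-\mathrm{II}_\nu)\ge2^{-M}$. By (15) and condition (a), $\Psi(B)$ has area at least $K^{-D-3}$. The normal spaces have dimension at most $D$, so the change-of-variables formula gives
$$\operatorname{vol}_E(\mathcal T)\ge cK^{-7D-3}.$$

We now bound the density of $\zeta$ at a point $\Psi(u)+\nu$ of $\mathcal T$, where $\nu=(\nu_1,\nu_2)$. The two components of $\zeta$ are independent. The first corresponds to
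$$\theta_{t,0}=\theta(u)+\nu_1/\sqrt{\lambda_t}\in\Theta,$$
so its density is at least $c\lambda_t^{-M/2}$.

The second is Gaussian with covariance $\tau_t^2Q$, and its mean is within $T^{-4}$ of $QXm(u_\star)+Q\epsilon$. Condition (b) and $V_t\preceq2KV$ give $|X(m(u)-m(u_\star))|\le1$. By (13), the point $QXm(u)+\nu_2$ is therefore within $C\sqrt{\log T}$ of this mean. Since $\tau_t^2$ is of order $\log T$, the density there is at least $c(\log T)^{-D/2}$. Consequently,
$$\mathbb P_t(\zeta\in\mathcal T)\ge c\lambda_t^{-M/2}(\log T)^{-D/2}K^{-7D-3}. \tag{18}$$

**Step 4: the actual minimizer.** Suppose that $\mathcal E_t$ holds and that $\zeta=\Psi(u)+\nu\in\mathcal T$. Condition (b) implies $|u-u_\star|\le\sqrt D/K$, so $|\theta_{t,0}-\theta_\star|\le Cr/\sqrt K$. By (3),
$$|\theta_t-\theta_\star|\le2|\theta_{t,0}-\theta_\star|+\frac{C\log T}{\sqrt{\lambda_t}}\le r .$$
Thus the global minimizer is $\theta_t=\theta(u')$ for some $u'\in2\Theta$.

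Combining $L_t(\theta(u'))\le L_t(\theta(u))$ with (14) and (17) gives $|\Psi(u')-\Psi(u)|^2\le CT^{-3}$. Hence $|\theta_t-\theta(u)|\le CT^{-3/2}$, and
$$F(\theta_t)\ge F(\theta(u))-1/T\ge F(\theta_\star)-1/t .$$
Whenever $\mathbb P_t(\mathcal E_t^c)\le t^{-M-2}$, this error probability is negligible compared with (18), because $K^{7D+4}\le T$. We then have
$$\mathbb P_t\big(F(\theta_t)\ge F(\theta_\star)-1/t\big)\ge\lambda_t^{-M/2}K^{-7D-4}\ge\lambda_t^{-M/2}\,t^{-(7D+4)\varepsilon/(1-\varepsilon)}. \tag{19}$$

**Step 5: all large times.** Take $T_1$ large and $T_{n+1}=\lfloor T_n^{1+\varepsilon}\rfloor$. The intervals $[T_n^{1-\varepsilon},T_n]$ cover all large integers. Since $\log T_n$ grows geometrically, the probabilities in (12) are summable along this sequence. By the Borel–Cantelli lemma and Lemma 4.1, (19) holds almost surely for all large $t$. The dimension $D$ does not depend on $\varepsilon$, so letting $\varepsilon\to0$ along a sequence proves the theorem. ∎

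### B.6 Proof of Theorem 4.3

The function $F(\theta)=\max_xg(x,\theta)$ is Lipschitz. Fix $\theta_\star$ outside the null set of Theorem 4.2, and fix $\varepsilon\in(0,1)$. Put $q_t=\lambda_t^{-M/2}t^{-\varepsilon}$, and let $\beta_t=C\sqrt{\lambda_t}$ be the factor in (4). Almost surely, for all large $t$, the event $\mathcal E_t$ occurs and
$$\mathbb P_t\big(\mathcal E_t\cap\{F(\theta_t)\ge F(\theta_\star)-1/t\}\big)\ge q_t .$$

Let $s_t^2=\mathbb E_t\,\sigma_t^2(x_{t+1})$. Some outcome in the displayed event produces a query $x'$ with $\sigma_t(x')\le s_t/\sqrt{q_t}$. Applying (4) to that outcome gives
$$F(\theta_\star)-f(x')\le1/t+\beta_t\sigma_t(x').$$
The realized fit satisfies $g(x',\theta_t)\le g(x_{t+1},\theta_t)$. Applying (4) to it gives
$$f(x')-f(x_{t+1})\le\beta_t\big(\sigma_t(x')+\sigma_t(x_{t+1})\big).$$
Therefore, for all large $t$,
$$r_{t+1}\le1/t+\beta_t\sigma_t(x_{t+1})+2\beta_ts_t/\sqrt{q_t}. \tag{20}$$

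By Lemma A.1, $\sum_{t<T}\sigma_t^2(x_{t+1})\le2\gamma_T$, and so $\mathbb E\sum_{t<T}s_t^2\le2\gamma_T\le T^{o(1)}$. Markov's inequality and the Borel–Cantelli lemma along powers of two give $\sum_{t<T}s_t^2=O(T^\varepsilon)$ almost surely. Summing (20) with the Cauchy–Schwarz inequality yields
$$R_T=O\big(T^{\frac12+\frac a2+\frac{aM}4+\varepsilon}\big).$$
Since $\varepsilon$ is arbitrary, the first claim follows. The second follows from $(M+2)/(4M)<1$. ∎

### B.7 Proof of Proposition 5.1

**Part (i).** Fix $\alpha\in(0,1/2)$ and an integer $n$. Let $h=3T^{(\alpha-1)/2}$ and
$$A_\theta=\Big\{\sum_{t\le T}(x_t-\theta)^2\le T^\alpha\Big\}.$$
On $A_\theta$, the average query is within $h/3$ of $\theta$. The events $A_{\theta+jh}$, for $1\le j\le n$, are therefore disjoint.

Let $\theta'=\theta+jh$. Stop the experiment as soon as $\sum_i(x_i-\theta')^2$ exceeds $T^\alpha$, before observing the corresponding label. The stopped data determine $A_{\theta'}$. Their laws under $\theta$ and $\theta'$ have KL divergence at most
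$$4n^2h^2T^\alpha+n^4h^4T=o(1).$$
By Pinsker's inequality, $\sum_{j=1}^n\mathbb P_{\theta+jh}(A_{\theta+jh})\le1+o(1)$, uniformly over $\theta\in[-1,1-nh]$.

Integrate over $\theta$, let $T\to\infty$, and then let $n\to\infty$. This gives $\int\mathbb P_\theta(R_T\le T^\alpha)\,d\theta\to0$. By Fatou's lemma, for almost every $\theta$, almost surely $R_T>T^\alpha$ infinitely often. Finally, let $\alpha\uparrow1/2$.

**Part (ii).** We construct $\mathcal X=\{0,b_1,b_2,\dots\}$, with $b_1=1/10$ and $b_{n+1}\le b_n/4$. Here $f(x)=-x^4$. Writing $s=|\theta|^2$, we have two facts about the greedy query.

- If $s\ge b_n$, it is at least $b_n$. Indeed, $g(b_n,\theta)-g(x,\theta)\ge b_n^3/4-b_n^4>0$ for $x\le b_n/2$.
- If $s\le b_n/2$, it is less than $b_n$. Indeed, $g(x,\theta)<g(0,\theta)$ for $x\ge b_n$.

Suppose $b_1,\dots,b_n$ have been chosen. For large $t$, (3) shows that an initialization with $|\theta_{t,0}|\le\sqrt{b_n}/4$ gives $|\theta_t|^2\le b_n/2$. A positive fraction of the queries are therefore at most $b_n/4$.

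At these queries, every parameter with $s\ge b_n/2$ has prediction error at least $b_n^3/32$. Since $\lambda_t=o(t)$, (3) eventually excludes all such parameters. Hence there is a deterministic $t_n$ such that, with probability at least $1-2^{-n}$, all queries after round $t_n$ are less than $b_n$. All these estimates are uniform over subsets of $[0,1]$, so $t_n$ does not depend on $b_{n+1},b_{n+2},\dots$.

Choose $b=b_{n+1}$ very small and put $T=\lfloor b^{-M/8}\rfloor$. With probability at least $1-2^{-n}$, all initializations up to time $T$ have norm at least $b^{1/4}$, and all observation and label noises are bounded by $\log^2T$. On these events, we show by induction that every query up to time $T$ is at least $b$. The first query is, by the first fact.

Suppose this holds up to time $t<T$. Then all but at most $t_n$ of the past queries equal $b$. The data term of $L_t$ depends only on $|\theta|$, so $\theta_t$ lies on the ray through $\theta_{t,0}$. Suppose that $\rho=|\theta_t|<\sqrt b$.

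The function $s(s-b)^2$ is at most $4b^3/27$ on $[0,b]$, and takes every value in $[0,2b^3]$ on $[b,2b]$. We can thus move along the ray to a radius $\rho'\in[\sqrt b,\sqrt{2b}]$ with the same prediction at $b$. This decreases the regularizer by at least $b^{1/4}(\rho'-\rho)$. It increases the remaining data terms by at most
$$Ct_n\sqrt b\,(\log^2T)(\rho'-\rho).$$
For small $b$, this contradicts minimality. So $|\theta_t|^2\ge b$, and $x_{t+1}\ge b$.

With probability at least $1-2^{1-n}$, we therefore have $R_T\ge Tb^4\ge cT^{1-32/M}$. The Borel–Cantelli lemma completes the proof. ∎
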